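\documentclass[conference,a4paper]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{property}{Property}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\newcommand{\bX}{\boldsymbol{X}}
\newcommand{\bK}{\boldsymbol{K}}
\newcommand{\bZ}{\boldsymbol{Z}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\bk}{\boldsymbol{k}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\oX}{\overline{\boldsymbol{X}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pe}{p_{\mathrm{e}}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\Rsw}{\mathcal{R}_{\mathrm{sw}}}
\newcommand{\Rkey}{\mathcal{R}_{\mathrm{key}}}

\begin{document}

\title{A Short Proof and a Correction of the Coding Theorem
for Distributed Source Encryption}
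\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the separate encryption of two correlated sources with
two correlated keys. Oohama and Santoso stated that, under their
maximum mutual information criterion, the reliable and secure rates
form the intersection of the Slepian--Wolf region with a key region,
and that a strong converse holds. We give a short self-contained
proof, in which one entropy estimate yields both reliability and
security. The strong converse is proved for all distributions. The
rate region is obtained whenever none of the three Slepian--Wolf
bounds equals the corresponding key entropy. We show by a
counterexample that this proviso, which the original statement
omits, cannot be dropped.
\end{abstract}

\section{Introduction}

In this paper we give a short proof of the coding theorem of Oohama
and Santoso \cite[Theorem~4]{OS21} for distributed source encryption.
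The theorem identifies the set of reliable and secure rates, and
states that this set does not depend on the constants that bound the
error probability and the leakage.

The proof in \cite{OS21} has three ingredients. Its direct part is
imported from Santoso and Oohama \cite{SO}, who analyze
post-encryption compression by the method of types, with one argument
for the decoding error and another for the compressed keys. One half
of the converse is imported from \cite{OH94}. The other half goes
through an extension of the Birkhoff--von Neumann theorem. We use
none of these results. The proof consists of the following two steps:
\begin{itemize}
\item[a)] When two sequences are compressed separately, the entropy of
the output has four obvious upper bounds. Random linear maps almost
attain the smallest one if it is well below the other three
(Lemma~\ref{lem:hash}). For the sources this statement is reliability,
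and for the keys it is security.
\item[b)] Encoding and encryption are bijections on the set of
correctly decoded blocks. Each half of the strong converse follows
from this in a few lines (Proposition~\ref{pro:conv}).
\end{itemize}
The main saving is in a), which needs only Jensen's inequality and a
second order Taylor bound. It uses no types or typical sets, and it
treats boundary and interior rates alike. The longer analysis in
\cite{SO} also provides universal codes and exponents. These are not
part of the theorem, and we do not derive them.

The statement in \cite{OS21} needs one correction. The result it
imports from \cite{SO} assumes strict inequalities, and so says
nothing when a Slepian--Wolf bound equals the corresponding key
entropy. We call such an equality a \emph{tie}. The statement is
false in general when ties are allowed (Remark~\ref{rem:ex}). We prove
it for every pair of distributions without a tie, and we prove its
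converse half without any restriction. We also show that with a tie
and a nonempty region it always fails, unless the source and the key
involved satisfy exact uniformity conditions. For those exceptional
distributions we obtain only the converse.

Our tools have close precedents. Hayashi \cite{Ha11} bounded the
entropy of a single hash value by Jensen's inequality and an $s$-th
power estimate. Splitting collisions according to the terminals
involved is the idea behind the distributed leftover hash lemma of
Wullschleger \cite{Wu07}. Lemma~\ref{lem:hash} combines the two and
lets any of the four terms dominate, which is why it also covers
Slepian--Wolf coding \cite{SW73}, \cite{Cs82}. Yassaee, Aref and
Gohari \cite{YAG1}, \cite{YAG2} treated decoding and uniformity under
random binning side by side, and analyzed decoders through the
posterior and Jensen's inequality. The encryption scheme is that of
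\cite{SO} without the affine shift and with a different decoder. The
leakage bound (\ref{eq:sec}) and the uniform test input in the
converse are from \cite{OS21}, and Proposition~\ref{pro:conv} part a)
is the standard bound of Miyake and Kanaya \cite{MK95}. All of these
steps are proved below.

Later work of Oohama and Santoso \cite{OS25}, \cite{OS26} concerns the
ordinary mutual information criterion, whose converse we do not treat.
The single-terminal theorem in \cite{OS26} excludes a tie, and its
direct part again uses types.

\section{Secure Source Coding Problem}

\subsection{Preliminaries}

\noindent\textit{Sources and Keys:}
For $i=1,2$, let $\cX_i$ be a finite field with $q_i$ elements.
The source $X=(X_1,X_2)$ and the key $K=(K_1,K_2)$ take values in
$\cX_1\times\cX_2$. A bold letter such as $\bX=(\bX_1,\bX_2)$ denotes
a block of $n$ independent copies. The blocks $\bX$ and $\bK$ are
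independent.

\smallskip
\noindent\textit{Notations:}
Logarithms are natural. The letters $S,T$ denote subsets of $\{1,2\}$,
and $S^c$ is the complement of $S$. We write
\[
X_S=(X_i)_{i\in S},\quad R_S=\sum_{i\in S}R_i,\quad
M_S=\prod_{i\in S}M_i .
\]
Thus $X_\emptyset$ is constant and $M_\emptyset=1$. The letter $p$
stands for the distribution indicated by its argument. We suppress
the dependence of codes on $n$.

\subsection{Basic System Description}

We recall the model of \cite{OS21}. Given integers $m_1,m_2$, set
$M_i=q_i^{m_i}$ and $\cC=\cX_1^{m_1}\times\cX_2^{m_2}$.

\smallskip
\noindent\underline{\it The source code:}
There are two surjective encoders $\phi_i:\cX_i^n\to\cX_i^{m_i}$. Write
$\phi(\bx)=(\phi_1(\bx_1),\phi_2(\bx_2))$. For each $c\in\cC$ the
decoder selects an element $\psi(c)$ of $\phi^{-1}(c)$. The correctly
decoded blocks form the set
\[
\cD=\{\bx:\psi(\phi(\bx))=\bx\}.
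\]

\noindent\underline{\it The cryptosystem:}
Terminal $i$ publishes a ciphertext
$\Phi_i(\bk_i,\bx_i)\in\cX_i^{m_i}$. Write $\Phi_{\bk}(\bx)$ for the
pair of ciphertexts. The receiver knows $\bk$ and, on seeing $c$,
outputs an element $\Psi_{\bk}(c)$ of $\Phi_{\bk}^{-1}(c)$. The model
requires a source code such that
\begin{equation}
\Psi_{\bk}\circ\Phi_{\bk}=\psi\circ\phi\quad\text{for every }\bk.
\label{eq:cond}
\end{equation}
The error probability is therefore $\pe=\Pr\{\bX\notin\cD\}$.

\begin{property}\label{pr:bij}
The map $\phi$ and every map $\Phi_{\bk}$ restrict to bijections from
$\cD$ onto $\cC$.
\end{property}

This is verified in Appendix~\ref{apd:bij}.

\section{Main Results}

\subsection{Security Criterion}

\begin{definition}
The maximum mutual information of a cryptosystem is
\[
\Delta=\sup I\bigl(\Phi_{\bK}(\oX);\oX\bigr),
\]
where $\oX$ ranges over random blocks that are independent of $\bK$
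and have support $\cD$.
\end{definition}

Set $\imath_S=-\log p(\bX_S|\bX_{S^c})$. This is a sum of $n$ bounded
i.i.d.\ variables with mean $H(X_S|X_{S^c})$.

\begin{proposition}\label{pro:conv}
For every cryptosystem and every $S\ne\emptyset$,
\begin{itemize}
\item[a)] $1-\pe\le\Pr\{\imath_S\le\log(nM_S)\}+1/n$,
\item[b)] $\Delta\ge\log M_S-nH(K_S)$.
\end{itemize}
\end{proposition}

Both bounds are derived from Property~\ref{pr:bij} in
Appendix~\ref{apd:conv}.

\begin{definition}
Fix any $\varepsilon_0>0$, and let
$(\varepsilon,\delta)\in(0,\varepsilon_0]\times(0,1)$. The set
$\cR(\varepsilon,\delta)$ consists of the pairs $(R_1,R_2)$ for which
some sequence of cryptosystems has $\frac1n\log M_i\to R_i$, $i=1,2$,
and satisfies $\Delta\le\varepsilon$ and $\pe\le\delta$ for all large
$n$. The reliable and secure rate set $\cR$ is the intersection of all
these sets.
\end{definition}

\subsection{Rate Region and Strong Converse}

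The Slepian--Wolf region and the key region are
\begin{align*}
\Rsw&=\{(R_1,R_2):R_S\ge H(X_S|X_{S^c})\ \ \forall S\ne\emptyset\},\\
\Rkey&=\{(R_1,R_2):R_S\le H(K_S)\ \ \forall S\ne\emptyset\}.
\end{align*}
A \emph{tie} is a nonempty $S$ with $H(X_S|X_{S^c})=H(K_S)$.

\begin{theorem}\label{th:direct}
If $H(X_S|X_{S^c})<H(K_S)$ for every $S\ne\emptyset$, then
$\Rsw\cap\Rkey\subseteq\cR$.
\end{theorem}

We prove this in Section~\ref{sec:direct}. The converse needs no
hypothesis on the distributions.

\begin{theorem}\label{th:conv}
For all $(\varepsilon,\delta)\in(0,\varepsilon_0]\times(0,1)$,
\[
\cR(\varepsilon,\delta)\subseteq\Rsw\cap\Rkey .
\]
\end{theorem}

\begin{IEEEproof}
Let $(R_1,R_2)\in\cR(\varepsilon,\delta)$ and $S\ne\emptyset$. If
$R_S<H(X_S|X_{S^c})$, the right side of Proposition~\ref{pro:conv}
part a) tends to $0$ by the law of large numbers. This contradicts
$\pe\le\delta<1$. Part b) gives $\log M_S\le nH(K_S)+\varepsilon$ for
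large $n$, so $R_S\le H(K_S)$.
\end{IEEEproof}

Together these give the theorem of Oohama and Santoso.

\begin{theorem}\label{th:main}
If there is no tie, then for all
$(\varepsilon,\delta)\in(0,\varepsilon_0]\times(0,1)$,
\begin{equation}
\Rsw\cap\Rkey=\cR=\cR(\varepsilon,\delta).
\label{eq:main}
\end{equation}
The same holds, with or without ties, if $\Rsw\cap\Rkey$ is empty.
\end{theorem}

\begin{IEEEproof}
Theorem~\ref{th:conv} gives
$\cR\subseteq\cR(\varepsilon,\delta)\subseteq\Rsw\cap\Rkey$. If the
last set is empty, we are done. Otherwise $H(X_S|X_{S^c})\le H(K_S)$
for all $S\neq\emptyset$. With no tie these inequalities are strict,
and Theorem~\ref{th:direct} applies.
\end{IEEEproof}

The next result, proved in Appendix~\ref{apd:tie}, explains the
hypothesis on ties. It plays no part in the proof of
Theorem~\ref{th:main}.

\begin{proposition}\label{pro:tie}
Suppose that $S$ is a tie and that $\cR(\varepsilon,\delta)$ is
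nonempty for some $\varepsilon$ and some $\delta<1/2$. Then the random
variables $p(X_S|X_{S^c})$ and $p(K_S)$ are both almost surely
constant.
\end{proposition}

\begin{remark}\label{rem:ex}
Let $X_1,X_2,K_1,K_2$ be independent bits, each equal to $1$ with
probability $1/4$. Then $\Rsw\cap\Rkey$ contains $(H(X_1),H(X_2))$,
while $\cR=\emptyset$ by Proposition~\ref{pro:tie}. So
(\ref{eq:main}), which is stated in \cite{OS21} for all distributions,
is false in that generality. Theorem~\ref{th:main} and
Proposition~\ref{pro:tie} decide whether (\ref{eq:main}) holds in all
cases but one: the region is nonempty, there is a tie, and both
variables are constant at every tie. In that case we claim only
Theorem~\ref{th:conv}.
\end{remark}

\section{Proof of Theorem \ref{th:direct}}\label{sec:direct}

\noindent\underline{\it Construction:}
Let $0\le m_i\le n$, and let $\phi_i:\cX_i^n\to\cX_i^{m_i}$ be linear
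and surjective. Let $\psi(c)$ be a most probable source block in
$\phi^{-1}(c)$. Set
\[
\Phi_i(\bk_i,\bx_i)=\phi_i(\bx_i+\bk_i),\quad
\Psi_{\bk}(c)=\psi(c-\phi(\bk)).
\]
Since $\Phi_{\bk}(\bx)=\phi(\bx)+\phi(\bk)$, we have
$\Phi_{\bk}(\Psi_{\bk}(c))=c$, and (\ref{eq:cond}) holds.

\smallskip
\noindent\underline{\it Reliability and security in terms of entropy:}
Let $P=p(\bX|\phi(\bX))$ be the posterior probability of the true
block. Given $\phi(\bX)$, the probability of correct decoding is the
largest posterior probability, which is at least $P$. Hence
\begin{align}
\pe&\le\E[1-P]\le\E[-\log P]\notag\\
&=H(\bX|\phi(\bX))=nH(X)-H(\phi(\bX)).
\label{eq:rel}
\end{align}
For any $\oX$ independent of $\bK$, the ciphertext
$C=\phi(\oX)+\phi(\bK)$ satisfies $H(C)\le\log(M_1M_2)$ and
$H(C|\oX)=H(\phi(\bK))$. Hence
\begin{equation}
\Delta\le\log(M_1M_2)-H(\phi(\bK)).
\label{eq:sec}
\end{equation}
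Both bounds ask for the output of $\phi$ to have large entropy, so one
lemma serves for both. Draw $\phi_1$ and $\phi_2$ independently and
uniformly from the surjective linear maps. Entropies are computed for
fixed $\phi$, and $\E_\phi$ is the average over the draw.

\begin{lemma}\label{lem:hash}
Let $Z$ take values in $\cX_1\times\cX_2$, and set
\[
h_S=\log M_S+nH(Z_{S^c}),\quad S\subseteq\{1,2\}.
\]
If a set $T$ and a number $g$ satisfy $h_S\ge h_T+g$ for all $S\ne T$,
then
\[
\E_\phi\bigl[h_T-H(\phi(\bZ))\bigr]\le a\sqrt n\,e^{-g/\sqrt n},
\]
where $a$ depends only on the distribution of $Z$.
\end{lemma}

\begin{IEEEproof}
By symmetry, a given nonzero vector lies in the kernel of $\phi_i$
with probability $(q_i^{n-m_i}-1)/(q_i^n-1)\le1/M_i$. Fix $\bz$, and
consider the blocks $\bz'$ with $\{i:\bz_i'\ne\bz_i\}=S$. Each of them
satisfies $\phi(\bz')=\phi(\bz)$ with probability at most $1/M_S$, and
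their total mass is at most $p(\bz_{S^c})$. So the mass $Q_\phi(\bz)$
of the fiber $\phi^{-1}(\phi(\bz))$ satisfies
\begin{equation}
\E_\phi Q_\phi(\bz)\le\sum_S u_S(\bz),\quad
u_S(\bz):=\frac{p(\bz_{S^c})}{M_S}.
\label{eq:fiber}
\end{equation}
Write $U_S=u_S(\bZ)$. Then $h_S=-\E\log U_S$ and
$H(\phi(\bZ))=-\E\log Q_\phi(\bZ)$, where $\E$ averages over $\bZ$.
With $s=1/\sqrt n$ we obtain
\begin{align}
\E_\phi\bigl[h_T-H(\phi(\bZ))\bigr]
&\stackrel{\rm(a)}{\le}
\E\log\Bigl(1+\sum_{S\ne T}\frac{U_S}{U_T}\Bigr)\notag\\
&\stackrel{\rm(b)}{\le}
\frac1s\sum_{S\ne T}\E\Bigl[\Bigl(\frac{U_S}{U_T}\Bigr)^{s}\Bigr].
\label{eq:jensen}
\end{align}
Step (a) is Jensen's inequality for $\E_\phi$, together with
(\ref{eq:fiber}). Step (b) uses $(1+\sum_j y_j)^s\le1+\sum_j y_j^s$
for $y_j\ge0$ and $0<s\le1$, followed by $\log(1+y)\le y$.

Since $\bZ$ is memoryless,
\[
\log(U_S/U_T)=h_T-h_S+W_1+\dots+W_n,
\]
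where the $W_t$ are independent copies of
$\log[p(Z_{S^c})/p(Z_{T^c})]$ minus its mean. They are bounded and
centered, so Taylor's formula gives $\E e^{sW_t}\le1+bs^2$, with $b$
depending only on the distribution of $Z$. Each of the three
expectations in the last line of (\ref{eq:jensen}) is thus at most
$e^{-sg}(1+b/n)^n\le e^{b-sg}$. Take $a=3e^b$.
\end{IEEEproof}

\smallskip
\noindent\underline{\it Choice of the lengths:}
The hypothesis of Theorem~\ref{th:direct} gives a pair $(R_1^*,R_2^*)$
and a $\gamma>0$ with
\[
H(X_S|X_{S^c})+\gamma\le R_S^*\le H(K_S)-\gamma
\quad\forall S\ne\emptyset.
\]
Indeed, on the open segment from $(H(X_1|X_2),H(X_2|X_1))$ to
$(H(K_1),H(K_2))$, the bounds on the individual rates are strict. Along
it the sum rate runs from at most $H(X)$ to at least $H(K)$, so
somewhere it lies strictly between the two.

Given $(R_1,R_2)\in\Rsw\cap\Rkey$, set
\[
m_i=\left\lfloor\frac{(n-n^{3/4})R_i+n^{3/4}R_i^*}{\log q_i}
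\right\rfloor .
\]
Then $\frac1n\log M_i\to R_i$, and $0\le m_i\le n$ because
$R_i,R_i^*\in[0,\log q_i]$. With $g=\gamma n^{3/4}-\log(q_1q_2)$, every
$S\ne\emptyset$ satisfies
\begin{equation}
nH(X_S|X_{S^c})+g\le\log M_S\le nH(K_S)-g.
\label{eq:gap}
\end{equation}

\noindent\underline{\it Two applications of the lemma:}
For $Z=X$, the left half of (\ref{eq:gap}) says that
$h_S\ge h_\emptyset+g$, where $h_\emptyset=nH(X)$. For $Z=K$, the right
half says that $h_{S^c}\ge h_{\{1,2\}}+g$, where
$h_{\{1,2\}}=\log(M_1M_2)$. So Lemma~\ref{lem:hash} applies to
(\ref{eq:rel}) with $T=\emptyset$ and to (\ref{eq:sec}) with
$T=\{1,2\}$. It gives
\[
\E_\phi[\pe+\Delta]=O\bigl(\sqrt n\,e^{-\gamma n^{1/4}}\bigr)\to0 .
\]
For each $n$, choose a $\phi$ for which $\pe+\Delta$ is at most its
average. This sequence shows that $(R_1,R_2)\in\cR$, and proves
Theorem~\ref{th:direct}. \hfill$\blacksquare$

\appendix

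\subsection{Proof of Property \ref{pr:bij}}\label{apd:bij}

On $\cD$, the map $\phi$ has the left inverse $\psi$, and by
(\ref{eq:cond}) the map $\Phi_{\bk}$ has the left inverse
$\Psi_{\bk}$. So both are injective there. For $c\in\cC$ we have
$\phi(\psi(c))=c$, and hence $\psi(c)\in\cD$. Thus $\phi(\cD)=\cC$ and
$|\cD|=|\cC|$, which forces $\Phi_{\bk}(\cD)=\cC$.
\hfill$\blacksquare$

\subsection{Proof of Proposition \ref{pro:conv}}\label{apd:conv}

a) Since $\phi$ is injective on $\cD$, each $\bx_{S^c}$ extends to at
most $M_S$ blocks of $\cD$. Those with
$p(\bx_S|\bx_{S^c})<1/(nM_S)$ have total conditional probability at
most $1/n$. Averaging over $\bx_{S^c}$ gives
$\Pr\{\bX\in\cD,\ \imath_S>\log(nM_S)\}\le1/n$, as required.

b) Let $\oX$ be uniform on $\cD$ and independent of $\bK$, and put
$C=\Phi_{\bK}(\oX)$. By Property~\ref{pr:bij}, $C$ is uniform on $\cC$
given any value of $\bK$. So $C_S$ is uniform, and
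\begin{equation}
\Delta\ge I(C_S;\oX)=\log M_S-H(C_S|\oX).
\label{eq:leak}
\end{equation}
Given $\oX$, the variable $C_S$ is a function of $\bK_S$. Hence
$H(C_S|\oX)\le nH(K_S)$. \hfill$\blacksquare$

\subsection{Proof of Proposition \ref{pro:tie}}\label{apd:tie}

Let $h=H(X_S|X_{S^c})=H(K_S)$, and take cryptosystems with
$\Delta\le\varepsilon$ and $\pe\le\delta<1/2$ for large $n$.
Proposition~\ref{pro:conv} part b) gives $\log M_S\le nh+\varepsilon$,
and then part a) gives
\[
1-\delta\le\Pr\{\imath_S\le nh+\varepsilon+\log n\}+1/n .
\]
If $p(X_S|X_{S^c})$ were not constant, the right side would tend to
$1/2$ by the central limit theorem, a contradiction. So it is constant,
and $\imath_S=nh$ almost surely. Part a) now forces
$\log M_S\ge nh-\log n$ for large $n$.

Suppose that $p(K_S)$ is not constant. The set
$B=\{\bk_S:p(\bk_S)\ge e^{-nh+\sqrt n}\}$ has at most $e^{nh-\sqrt n}$
elements. Its probability $\beta_n$ has a positive limit, again by the
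central limit theorem. Conditioning on whether $\bK_S\in B$, we find
that the last term of (\ref{eq:leak}) satisfies
\begin{align*}
H(C_S|\oX)\le{}&\log2+\beta_n(nh-\sqrt n)\\
&+(1-\beta_n)\log M_S .
\end{align*}
Hence $\Delta\ge\beta_n(\sqrt n-\log n)-\log2\to\infty$, which
contradicts $\Delta\le\varepsilon$. \hfill$\blacksquare$

\begin{thebibliography}{99}

\bibitem{OS21}
Y.~Oohama and B.~Santoso, ``New distributed source encryption
framework,'' arXiv:2102.06363.

\bibitem{SO}
B.~Santoso and Y.~Oohama, ``Secrecy amplification for distributed
encrypted sources with correlated keys using affine encoders,''
arXiv:1801.04920. See also ``Secrecy amplification of distributed
encrypted sources with correlated keys using
post-encryption-compression,'' \emph{IEEE Trans. Inf. Forensics
Security}, vol.~14, 2019.

\bibitem{OH94}
Y.~Oohama and T.~S. Han, ``Universal coding for the Slepian--Wolf data
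compression system and the strong converse theorem,'' \emph{IEEE
Trans. Inf. Theory}, vol.~40, 1994.

\bibitem{Ha11}
M.~Hayashi, ``Exponential decreasing rate of leaked information in
universal random privacy amplification,'' \emph{IEEE Trans. Inf.
Theory}, vol.~57, 2011; arXiv:0904.0308.

\bibitem{Wu07}
J.~Wullschleger, ``Oblivious-transfer amplification,''
arXiv:cs/0608076.

\bibitem{SW73}
D.~Slepian and J.~K. Wolf, ``Noiseless coding of correlated
information sources,'' \emph{IEEE Trans. Inf. Theory}, vol.~19, 1973.

\bibitem{Cs82}
I.~Csisz\'ar, ``Linear codes for sources and source networks: Error
exponents, universal coding,'' \emph{IEEE Trans. Inf. Theory},
vol.~28, 1982.

\bibitem{YAG1}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``Non-asymptotic output
statistics of random binning and its applications,'' arXiv:1303.0695.

\bibitem{YAG2}
M.~H. Yassaee, M.~R. Aref, and A.~Gohari, ``A technique for deriving
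one-shot achievability results in network information theory,''
arXiv:1303.0696.

\bibitem{MK95}
S.~Miyake and F.~Kanaya, ``Coding theorems on correlated general
sources,'' \emph{IEICE Trans. Fundamentals}, vol.~E78-A, 1995.

\bibitem{OS25}
Y.~Oohama and B.~Santoso, ``Strong converse for distributed source
encryption under standard mutual information,'' in \emph{Proc. IEEE
Information Theory Workshop}, 2025, pp.~632--637.

\bibitem{OS26}
Y.~Oohama and B.~Santoso, ``A framework of secure source coding using
mutual information security criterion: Universal coding, strong
converse theorem,'' arXiv:2605.04720.

\end{thebibliography}

\end{document}
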